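# Distributional Computational Graphs with Conditional Statements: Sharp Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributional computational graph evaluates a program on random inputs by replacing each variable with an $M$-atom approximation, obtained by splitting recursively at conditional means. For Lipschitz operations and bounded inputs, the error is known to be $O(M^{-1})$. We determine how much of this rate survives when the program branches. For one threshold test on an input with a $\beta$-Hölder distribution function, $\beta\ge 1/4$, the worst-case error has exact order $M^{-2\beta/(2\beta+1)}$. For tree-shaped programs with bounded densities, it has exact order $M^{-2/3}$. For general graphs under a margin condition, it has exact order $M^{-1/2}$, the Monte Carlo rate, and a two-line program attains it. None of these exponents improves when the inputs are held fixed as $M$ grows.

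**Keywords:** Quantization of probability measures, Kolmogorov distance, conditional statements, lower bounds.

**MSC (2020):** Primary 60E15, 65C20; Secondary 41A25, 65C05.

## 1 Introduction

Most programs branch. A simulation may ask whether a load exceeds a capacity, or choose between two formulas according to the sign of an intermediate value. Monte Carlo methods are unaffected by this: $M$ samples estimate the probability of any event with root-mean-square error at most $1/(2\sqrt M)$.

Distributional computational graphs avoid sampling. Each input is replaced by a random variable with $M=2^n$ values, and intermediate variables are compressed back to that size. Both steps use the mean-splitting algorithm of Bilgin et al. [2]. Hallqvist Elias, Selby and Stanley-Marbell [1, Corollary 3.1] proved that the Wasserstein-1 error is $O(2^{-n})$ for Lipschitz operations and compactly supported inputs. They leave conditional statements open [1, Section 5.1]. This article finds the sharp rates in that case.

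Mean-splitting also defines the martingale of Dubins [3] and Simons [4]. Zhang, Ramdas and Wang [5] proved that it converges exponentially fast in mean square. For bounded variables, Zhang and Luo [6] obtained mean-square error $O(2^{-n})$ and showed that the base $1/2$ is optimal. These results, like those of [1], measure how far mass moves. The error of a test depends on how much mass crosses a threshold. For densities bounded by $L$, the standard inequality $d_{\rm Kol}\le\sqrt{2LW_1}$ turns the Wasserstein bound into a Kolmogorov bound of order $2^{-n/2}$. We know of no better published upper bound for this class, and of no lower bound beyond the trivial order $2^{-n}$.

Three of our ingredients have precedents. Mean-splitting is the chord algorithm applied to the integrated quantile function, and Lemma 3.1 is the area estimate for that algorithm in probabilistic form; see [7, 8]. The one-sided construction of Lemma 4.1 is a slow instance of Newton's method, in the spirit of Radzik's analysis [9], and it recovers the optimality statement of [6]. The proof of Theorem 1.3(i) is the usual margin argument for discontinuous payoffs [10, 11].

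The new contributions are:

1. The exact order of the error of a threshold test, for every smoothness $\beta\ge1/4$. The extremal measures come from a two-sided construction governed by the golden ratio.
2. The exact order for tree-shaped programs, with no continuity assumption on the operations.
3. A program with well-conditioned tests and bounded input densities whose error is of Monte Carlo order.

The sections proceed as follows:

1. Section 2 gives the definitions and assumptions.
2. Section 3 proves the upper bounds.
3. Section 4 constructs the matching examples.
4. Section 5 discusses their scope.

### 1.1 Main results

Let $\mu^{(n)}$ be the result of $n$ rounds of mean-splitting applied to $\mu$. Let $\mathcal H(\beta,L)$ be the class of laws on $[0,1]$ whose distribution function $F_\mu$ is $\beta$-Hölder with constant $L$. Thus $\mathcal H(1,L)$ consists of the laws with density at most $L$. The first result concerns a single comparison of an input with a constant.

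**Theorem 1.1.** *Let $\beta>0$ and $\kappa=2\beta/(2\beta+1)$.*

*(i) For every $L>0$ there is $C=C(\beta,L)$ such that*
$$d_{\rm Kol}(\mu,\mu^{(n)})\le C\,2^{-\kappa n}\qquad\text{for all }\mu\in\mathcal H(\beta,L),\ n\ge1 .$$

*If $\beta\ge1/4$, there are constants $L_0,c>0$, depending only on $\beta$, for which the following also hold.*

*(ii) For every $n\ge1$ there is $\mu\in\mathcal H(\beta,L_0)$ with*
$$|F_\mu(1/2)-F_{\mu^{(n)}}(1/2)|\ge c\,2^{-\kappa n}.$$

*(iii) For every sequence $\epsilon_n\to0$ there is a single $\mu\in\mathcal H(\beta,L_0)$ with $d_{\rm Kol}(\mu,\mu^{(n)})\ge\epsilon_n2^{-\kappa n}$ for infinitely many $n$.*

In particular, no finite degree of smoothness restores the rate $2^{-n}$.

Now consider a graph with vertex set $V$ and terminal vertex $\Delta$. Let $\mu_\Delta$ be its exact output law and $\mu_\Delta^{(n),c}$ the law computed with quantization and compression. Assumptions 1–3 are stated in Section 2.3. The first says that all values lie in $[-1,1]$. The second allows discontinuous operations of bounded oscillation $K$ and requires densities at most $L$. The third allows $K$-Lipschitz branches and tests, and requires each tested quantity to fall within $t$ of its threshold with probability at most $Lt$.

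**Theorem 1.2.** *Suppose that the graph is a tree and Assumptions 1 and 2 hold. Then for $n\ge1$,*
$$d_{\rm Kol}\big(\mu_\Delta,\mu_\Delta^{(n),c}\big)\le L^{1/3}\,2^{-2n/3}\sum_{v\in V}K^{d(v,\Delta)},$$
*where $d(v,\Delta)$ is the length of the path from $v$ to $\Delta$. The exponent $2/3$ cannot be increased.*

When variables may be reused, the rate drops again.

**Theorem 1.3.** *(i) Under Assumptions 1 and 3, there is $C=C(\#V,K,L)$ such that*
$$W_1\big(\mu_\Delta,\mu_\Delta^{(n),c}\big)\le C\,2^{-n/2}\qquad\text{for all }n\ge1.$$

*(ii) Consider the graph with sources $X,X',Y$ and the two operations*
$$Z=\begin{cases}X,&Y<0,\\ X',&Y\ge0,\end{cases}\qquad\quad X_\Delta=\mathbf 1\{Y+|Z-X|<0\}.\tag{1}$$
*There are absolute constants $c_0,C_0>0$ with the following property. For every $n\ge2$, there are independent inputs with densities at most $C_0$ such that Assumptions 1 and 3 hold with $K=1$, $L=2$, and*
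$$W_1\big(\mu_\Delta,\mu_\Delta^{(n),c}\big)= c_0\,2^{-n/2}.$$

*(iii) For every sequence $\epsilon_n\to0$ there is a single graph with two operations and three fixed inputs of bounded density, satisfying Assumptions 1 and 3, whose $W_1$ error is at least $\epsilon_n2^{-n/2}$ for infinitely many $n$.*

**Remark 1.1.** In terms of the number of atoms $M=2^n$, the worst-case orders are:

| Program | Error |
|---|---|
| Lipschitz operations [1] | $M^{-1}$ |
| One test, $\beta$-Hölder distribution function, $\beta\ge1/4$ | $M^{-2\beta/(2\beta+1)}$ |
| Tree with conditionals, bounded densities | $M^{-2/3}$ |
| General graph with conditionals, margin condition | $M^{-1/2}$ |

Program (1) computes the function $\mathbf 1\{Y<0\}$. In our example $Y$ is uniform, so evaluating this function directly gives error at most $2^{-n}$. The choice of graph for a given function, raised in [1, Remark 2.2], can therefore change the order of convergence.

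## 2 Notation and Definitions

All measures are finite and compactly supported. We write $|\nu|$ for the mass of a measure and $|I|$ for the length of an interval. The *mean* of $\nu$ is $\int x\,d\nu/|\nu|$. We say that $\nu$ is *carried by* a set if the complement has measure zero. Positive constants $c,C$ may change between occurrences, and $x\asymp y$ means $cy\le x\le Cy$. Constants never depend on $n$.

### 2.1 Distances and smoothness classes

For probability measures, let $F_\mu(x)=\mu(-\infty,x]$ and
$$d_{\rm Kol}(\mu,\nu)=\sup_x|F_\mu(x)-F_\nu(x)|,\qquad W_1(\mu,\nu)=\int|F_\mu-F_\nu|\,dx .$$
Every coupling $(X,Y)$ of $\mu$ and $\nu$ satisfies $W_1(\mu,\nu)\le\mathbb E|X-Y|$.

Put $\ell=\lceil\beta\rceil-1$. An atomless law $\mu$ on $[0,1]$ belongs to $\mathcal H(\beta,L)$ if $F_\mu$ has $\ell$ derivatives on $[0,1]$ and
$$|F_\mu^{(\ell)}(x)-F_\mu^{(\ell)}(y)|\le L|x-y|^{\beta-\ell},\qquad x,y\in[0,1].$$

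### 2.2 Quantization and compression

Let $\nu\neq0$ be carried by a compact interval, which we call the *cell of depth* $0$. The *content* of a cell $I$ is $\nu|_I$; denote its mass by $p_I$ and its mean by $m_I$. The children of $I$ are $I\cap(-\infty,m_I)$ and $I\cap[m_I,\infty)$, where a child of mass zero is discarded. Let $\mathcal C_n$ be the set of cells of depth $n$, and define
$$\nu^{(n)}=\sum_{I\in\mathcal C_n}p_I\delta_{m_I}.$$
If $X$ has law $\nu$, set $T(X,n)=m_I$ on $\{X\in I\}$, for $I\in\mathcal C_n$.

The contents do not depend on the initial interval. The descendants of a cell are the cells of its content. The construction commutes with increasing affine maps and with multiplying $\nu$ by a constant.

If $\mu$ is an atomless law, every cell has two children, and
$$\tfrac12\max_{I\in\mathcal C_n}p_I\le d_{\rm Kol}(\mu,\mu^{(n)})\le\max_{I\in\mathcal C_n}p_I.\tag{2}$$
Indeed, $F_{\mu^{(n)}}$ jumps by $p_I$ at $m_I$, and the two measures give the same mass to every cell of depth $n$.

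### 2.3 Graphs with conditional statements

We use the model of [1, Section 2.4]. A finite directed acyclic graph has a terminal vertex $\Delta$, reachable from every vertex. The sources carry independent random variables. Every other vertex $v$ carries a Borel function $f_v$ and has exact value $X_v=f_v(X_{{\rm in}(v)})$, with law $\mu_v$. Here ${\rm in}(v)$ is the set of predecessors of $v$. The graph is a *tree* if each $v\ne\Delta$ has exactly one outgoing edge.

The computed values $\hat X_v$ are random variables on the same probability space. Let $\tilde X_v=X_v$ at a source and $\tilde X_v=f_v(\hat X_{{\rm in}(v)})$ elsewhere. Set $\hat X_v=T(\tilde X_v,n)$ if the support of $\tilde X_v$ has more than $2^n$ points, and $\hat X_v=\tilde X_v$ otherwise. The law of $\hat X_v$ is $\mu_v^{(n),c}$.

**Assumption 1.** The inputs take values in $[-1,1]$, and each $f_v$ maps $[-1,1]^{{\rm in}(v)}$ into $[-1,1]$.

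**Assumption 2.** For each $f_v$ and $t\in\mathbb R$, the function $\mathbf 1\{f_v\le t\}$ changes value at most $K$ times along any axis-parallel segment. At each vertex, either $\mu_v$ has density at most $L$, or $v$ is not a source and $f_v$ takes values in $\{0,1\}$.

The first condition holds with $K=1$ for operations monotone in each argument. It holds with some $K$ for any operation built from finitely many arithmetic operations and comparisons.

**Assumption 3.** Each operation has the form
$$f_v=f_v^+\,\mathbf 1\{g_v\ge0\}+f_v^-\,\mathbf 1\{g_v<0\},$$
where $f_v^\pm$ and $g_v$ are $K$-Lipschitz for the $\ell^1$ norm. Moreover, for some $L\ge1$,
$$\mathbb P\big(|g_v(X_{{\rm in}(v)})|\le t\big)\le Lt\qquad\text{for all }t>0.$$

Lipschitz operations are included by taking $g_v\equiv1$.

## 3 Upper Bounds

For a cell $I$ with endpoints $a\le b$, define
$$h_I=\frac{(m_I-a)(b-m_I)}{b-a},\qquad e_I=\int_I(x-m_I)_+\,d\nu=\int_I(m_I-x)_+\,d\nu,$$
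with $h_I=0$ if $a=b$. All three upper bounds start from the following estimate.

**Lemma 3.1.** *Let $X$ have law $\nu$, and let the initial cell have length $D$. Then $e_I\le p_Ih_I$ for every cell, and*
$$\sum_{I\in\mathcal C_n}p_I^2h_I\le 4^{-n-1}D,\qquad \mathbb E|X-T(X,n)|\le2^{-n-1}D.\tag{3}$$

*Proof.* Drop the subscript $I$. If $a<b$, convexity gives $(x-m)_+\le(b-m)(x-a)/(b-a)$ on $I$, and integration gives $e\le ph$. If $a=b$, both sides vanish.

If $e=0$, the content is a point mass and the only child has $h=0$. Otherwise the children have masses $p_\pm>0$ and means $m\pm e/p_\pm$. Hence
$$p_-^2h_-=p_-e-\frac{e^2}{m-a},\qquad p_+^2h_+=p_+e-\frac{e^2}{b-m}.$$
Their sum is $pe-e^2/h\le p^2h/4$. Since $h_I\le|I|/4$, induction proves the first bound in (3). By Cauchy–Schwarz,
$$\mathbb E|X-T(X,n)|=2\sum_{I\in\mathcal C_n}e_I\le2\Big(\sum p_I^2h_I\Big)^{1/2}\Big(\sum h_I\Big)^{1/2}\le2^{-n-1}D.\qquad\square$$

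The second bound in (3) is the compression bound of [2] that is used in [1].

### 3.1 A single test

Lemma 3.1 controls $p_I$ whenever $p_I$ is at most of order $h_I^\beta$. We will show that on every other cell the density is nearly a polynomial. The next lemma says that such densities are split efficiently. A *branch* is a sequence of cells $I_0\supset I_1\supset\cdots$ in which $I_k$ has depth $k$.

**Lemma 3.2.** *Given $\ell\ge1$ and $\kappa<1$, there are $\tau\in(0,1]$ and $k_0\ge1$ with the following property. Suppose a probability density on $[0,1]$ is uniformly within $\tau$ of a polynomial of degree less than $\ell$. Then every branch has $p_{I_k}<2^{-\kappa k}$ for some $1\le k\le k_0$.*

*Proof.* Otherwise, for every $j$ there is a density within $1/j$ of such a polynomial, and a branch with $p_{I_k}\ge2^{-\kappa k}$ for all $k\le j$. The polynomials are bounded in $L^1$ and lie in a finite-dimensional space. Along a subsequence, the densities therefore converge uniformly to a polynomial probability density $Q$, and each left/right choice of the branches is eventually constant.

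Every nondegenerate subinterval has positive $Q$-mass. By induction on the depth, the endpoints, masses and means of the cells converge. Thus $Q$ has a branch with
$$p_{I_k}\ge2^{-\kappa k}\quad\text{for all }k.\tag{4}$$

The closures of these cells shrink to a point $z$. If they shrank to a nondegenerate interval, $m_{I_k}$ would converge to an interior point of it. This is impossible because $m_{I_k}$ is an endpoint of $I_{k+1}$. As $x\to z$ in $[0,1]$, we have $Q(x)\sim c|x-z|^q$ for some integer $q\ge0$.

We claim that $\limsup_k p_{I_{k+1}}/p_{I_k}\le1/2$, which contradicts (4). Apply an affine map, reflecting if necessary, that takes $z$ to $0$ and the closure of $I_k$ to $[-a_k,1]$ with $0\le a_k\le1$. It suffices to consider subsequences with $a_k\to a$. The rescaled means then converge to
$$m=\frac{q+1}{q+2}\cdot\frac{1-a^{q+2}}{1+a^{q+1}} .$$
If $a=1$, each child receives half of the mass in the limit. If $a<1$, then $m>0$, so $I_{k+1}$ is eventually the left child in these coordinates, and
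$$\frac{p_{I_{k+1}}}{p_{I_k}}\longrightarrow\frac{a^{q+1}+m^{q+1}}{1+a^{q+1}} .$$
Now $\big(\frac{q+1}{q+2}\big)^{q+1}\le\frac12$ and $1-a^{q+2}\le1-a^{2q+2}$. Therefore
$$m^{q+1}\le\tfrac12(1-a^{q+1})^{q+1}\le\tfrac12(1-a^{q+1}),$$
and the limit is at most $1/2$. $\square$

*Proof of Theorem 1.1(i).* Take $[0,1]$ as the initial cell. Call a cell *light* if $p_I\le Ah_I^\beta$, where $A=A(\beta,L)$ is chosen below. By (3), a light cell of depth $k$ satisfies $p_I^{2+1/\beta}\le A^{1/\beta}4^{-k}$, so
$$p_I\le C_12^{-\kappa k},\qquad C_1=A^{1/(2\beta+1)}.\tag{5}$$

The endpoint of $I$ nearest to $m_I$ is at distance at most $2h_I$ from it. By Markov's inequality,
$$\text{at least half of the mass of $I$ lies within $4h_I$ of that endpoint.}\tag{6}$$
If $\beta\le1$, this gives $p_I\le2L(4h_I)^\beta$. With $A=8L$ every cell is light, and (2) and (5) finish the proof.

Let $\beta>1$, let $f$ be the density, and take $\tau,k_0$ from Lemma 3.2. By Taylor's theorem, on any interval $J\subset[0,1]$ the function $f$ is uniformly within $L|J|^{\beta-1}$ of a polynomial of degree less than $\ell$. Equivalence of norms on these polynomials gives a constant $C_2=C_2(\ell)\ge1$ with
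$$|J|\sup_Jf\le C_2\big(\mu(J)+L|J|^\beta\big).$$
Set $H=17C_2$ and $A=LH^\beta/\tau$.

Suppose that $I$ is not light. Let $J$ be the part of $I$ within $Hh_I$ of the endpoint in (6). Then $L|J|^\beta\le\tau p_I$, and so
$$\frac{p_I}2\le4h_I\sup_Jf\le\frac{8C_2h_Ip_I}{|J|}.$$
Thus $|J|\le16C_2h_I<Hh_I$, which forces $J=I$. Rescale the content of $I$ to a probability density on $[0,1]$. This density is within $L|I|^\beta/p_I\le\tau$ of a polynomial of degree less than $\ell$, so Lemma 3.2 applies to it.

Now fix a branch and put $y_k=2^{\kappa k}p_{I_k}$. We have $y_0=1$ and $y_{k+1}\le2y_k$. If $I_k$ is light, then $y_{k+1}\le2C_1$. If it is not light, then $y_{k'}\le y_k$ for some $k<k'\le k+k_0$. Consequently, the set of $k$ with $y_k\le\max(1,2C_1)$ contains $0$, is infinite, and has gaps of at most $k_0$. It follows that $y_k\le2^{k_0}\max(1,2C_1)$ for all $k$. Apply (2). $\square$

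### 3.2 Trees

An intermediate law is discrete before it is compressed, so Theorem 1.1 does not apply to it. It is enough, however, that it be close to a law with bounded density.

**Lemma 3.3.** *Let $\nu$ be any law on $[-1,1]$, and let $\mu$ have density at most $L$. Then*
$$d_{\rm Kol}(\nu^{(n)},\mu)\le d_{\rm Kol}(\nu,\mu)+L^{1/3}2^{-2n/3}.$$

*Proof.* Put $\delta=d_{\rm Kol}(\nu,\mu)$. Suppose that $F_{\nu^{(n)}}(x)-F_\mu(x)=\delta+t$ with $t>0$. Let $I$ be the rightmost depth-$n$ cell of $\nu$ with $m_I\le x$. For $y\ge0$,
$$\nu\big(I\cap(m_I+y,\infty)\big)\ge F_{\nu^{(n)}}(x)-F_\nu(m_I+y)\ge t-Ly .$$
Taking $y=0$ gives $p_I\ge t$. Integrating over $0\le y\le t/L$ gives $e_I\ge t^2/(2L)$. By Lemma 3.1,
$$t^3\le2Lp_Ie_I\le2Lp_I^2h_I\le L4^{-n}.$$
If instead $F_\mu(x)-F_{\nu^{(n)}}(x)=\delta+t$, take the leftmost cell with $m_I>x$. Then $\nu(I\cap(-\infty,m_I-y])\ge t-Ly$, and the same bound follows. $\square$

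*Proof of Theorem 1.2.* Write $\delta_v=d_{\rm Kol}(\mu_v,\mu_v^{(n),c})$. In a tree, the arguments of $f_v$ depend on disjoint sets of sources. They are therefore independent in both the exact and the computed evaluation.

With all other arguments fixed, $\mathbf 1\{f_v\le t\}$ is a constant plus at most $K$ signed indicators of half-lines. Replacing the law of the argument $u$ by its computed law thus changes the expectation by at most $K\delta_u$. Replacing the arguments one at a time, and then applying Lemma 3.3, gives
$$\delta_v\le K\sum_{u\in{\rm in}(v)}\delta_u+L^{1/3}2^{-2n/3}.$$
This also holds at sources, and at $\{0,1\}$-valued vertices, which are never compressed. Induction proves the bound.

Sharpness follows from Theorem 1.1 with $\beta=1$. Use a single threshold test for part (ii), or the identity operation for the fixed input of part (iii). $\square$

### 3.3 General graphs

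*Proof of Theorem 1.3(i).* List the vertices as $v_1,v_2,\dots$ so that all edges point forward. Put
$$S=\sum_v|\tilde X_v-\hat X_v|,\qquad D_k=\sum_{j\le k}|X_{v_j}-\hat X_{v_j}|,\qquad\Lambda=(1+K)^{\#V}.$$
By (3), $\mathbb ES\le\#V\,2^{-n}$.

Say that a vertex *errs* if its exact and computed evaluations take different branches. If none of $v_1,\dots,v_k$ errs, then
$$D_j\le(1+K)D_{j-1}+|\tilde X_{v_j}-\hat X_{v_j}|\qquad(j\le k),$$
so $D_k\le(1+K)^kS$. If $v_k$ is the first vertex to err, then $|g_{v_k}(X_{{\rm in}(v_k)})|\le KD_{k-1}\le\Lambda S$. Hence, for $t>0$,
$$\mathbb P(\text{some vertex errs})\le\mathbb P(S>t)+\#V\,L\Lambda t\le\#V\big(2^{-n}/t+L\Lambda t\big).$$
Take $t=2^{-n/2}$ and use $\mathbb E|X_\Delta-\hat X_\Delta|\le\Lambda\,\mathbb ES+2\,\mathbb P(\text{some vertex errs})$. $\square$

## 4 Lower Bounds

We build the examples backwards. We begin with the intended content of a deep cell and add one sibling at a time.

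### 4.1 Prescribing a cell

Fix a $C^\infty$ probability density on $\mathbb R$, supported in $[0,1]$ and symmetric about $1/2$. A *bump* on an interval is a positive multiple of the affine image of this law on that interval. If a bump $\pi$ has width $\operatorname{w}(\pi)$, its distribution function is $\beta$-Hölder on $\mathbb R$ with constant
$$C(\beta)\,|\pi|\operatorname{w}(\pi)^{-\beta}.\tag{7}$$

Let $\nu$ be carried by $(a,b)$ and have mean $a+u$. Given $d>0$ and $0<\eta\le1/4$, let $\pi$ be the bump on $(a-d,\,a-d+\eta d)$ with mass
$$|\pi|=\frac{|\nu|\,u}{(1-\eta/2)\,d}.$$
We call $\nu+\pi$ the *extension of $\nu$ beyond $a$* with parameters $(d,\eta)$. It is carried by $(a-d,b)$ and has mean exactly $a$. Its first split therefore separates $\pi$ from $\nu$. Moreover,
$$1+\frac ud\le\frac{|\nu+\pi|}{|\nu|}\le(1+\eta)\Big(1+\frac ud\Big).\tag{8}$$
Extension beyond $b$ is defined symmetrically.

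For $N\ge0$, put
$$s_j=1+\min(j,N-j),\qquad d_j=us_j^{-2}\qquad(0\le j\le N).$$
Start from $\nu_0=\nu$. For $j=1,\dots,N$, let $\nu_j=\nu_{j-1}+\pi_j$ be the extension beyond the current left endpoint with parameters $(d_j,s_j^{-2}/4)$. We call $\nu_N$ the *ladder of height $N$ over $\nu$*. It uses up $N$ splits while increasing the length by only a bounded factor.

**Lemma 4.1.** *The ladder has the following properties.*

*(a) It is carried by $(a-4u,b)$, and $2^N\le|\nu_N|/|\nu|\le e^8\,2^N$.*

*(b) For every $\beta>0$, $\ \sum_j|\pi_j|\operatorname{w}(\pi_j)^{-\beta}\le C(\beta)\,u^{-\beta}|\nu_N|$.*

*(c) Let $\nu'$ be carried by $(a,b)$, with the same mean as $\nu$ and with $|\nu|/2\le|\nu'|\le|\nu|$. Let each $\pi_j'$ have the same mass and mean as $\pi_j$ and be carried by the same open interval. For the measure $\nu'+\sum_j\pi_j'$, each $\pi_j'$ is the content of a cell of depth $N-j+1$, and $\nu'$ is the content of a cell of depth $N$.*

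*Proof.* Let $a_j=a-d_1-\dots-d_j$. The mean of $\nu_j$ is $a_j+d_j$, including for $j=0$. Since $\sum_js_j^{-2}<4$, we have $a_N>a-4u$. Next,
$$1+\frac{d_{j-1}}{d_j}=\frac{2s_j}{s_{j-1}}\Big(1+\frac{(s_j-s_{j-1})^2}{2s_js_{j-1}}\Big),$$
and the bracket lies between $1$ and $1+s_j^{-2}$. Multiplying the inequalities (8) gives
$$2^js_j\le|\nu_j|/|\nu|\le e^8\,2^js_j.$$
This proves (a), as $s_N=1$.

Put $i=N-j$, so that $s_j\le i+1$. Then $|\pi_j|/|\nu_N|\le e^82^{-i}(i+1)$ and $\operatorname{w}(\pi_j)\ge u(i+1)^{-4}/4$. Summing over $i$ proves (b).

For (c), let $\nu_j'=\nu'+\pi_1'+\dots+\pi_j'$ with $j\ge1$. It has the same mass and mean as $\nu_j-\theta\nu$ for some $0\le\theta\le1/2$. The removed mass lies to the right of the mean $a_{j-1}$ of $\nu_j$. Hence the mean of $\nu_j'$ is at most $a_{j-1}$.

The first moment of $\nu_j'$ about $a_j$ is at least half that of $\nu_j$, and its mass is no larger. Hence its mean is at least $a_j+d_j/2$. Now $\pi_j'$ lies to the left of $a_j+d_j/4$, while $\nu_{j-1}'$ lies to the right of $a_{j-1}$. The split of $\nu_j'$ therefore separates these two measures. Apply this for $j=N,\dots,1$. $\square$

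To obtain inputs that do not depend on $n$, we place infinitely many examples side by side. For $0<r\le1/8$ and $i\ge1$, put
$$J_i=\big[2^{-i},(1+r/4)2^{-i}\big],\qquad R_i=[0,\max J_i],\qquad w_i=(1-r)r^{i-1}.$$
The *concatenation* of a sequence of laws on $[0,1]$ is the mixture, with weights $w_i$, of their increasing affine images on the intervals $J_i$. It gives mass $r^{i-1}$ to $R_i$.

**Lemma 4.2.** *Let $\nu$ be carried by $J_1\cup\dots\cup J_i\cup R_{i+1}$. Suppose that $r/2\le\nu(R_{j+1})/\nu(R_j)\le2r$ for $1\le j\le i$. Then for each such $j$, the measures $\nu|_{J_j}$ and $\nu|_{R_{j+1}}$ are contents of cells of depth $j$.*

*Proof.* Put $t=\nu(R_{j+1})/\nu(R_j)$. The measure $\nu|_{R_j}$ is carried by $J_j\cup R_{j+1}$, so its mean $m$ satisfies
$$\max R_{j+1}<(1-t)2^{-j}\le m\le(1+r/4)(1-t/2)2^{-j}<\min J_j.$$
Its split separates $J_j$ from $R_{j+1}$. Induct on $j$. $\square$

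### 4.2 A single test

A ladder produces a wide cell of mass about $2^{-n}$. To obtain a heavier cell, we extend on alternate sides. Let $\varphi=(1+\sqrt5)/2$. Each extension below multiplies the mass by about $2/\varphi$ and the length by $\varphi^2$. Squared mass times length thus grows by a factor of about $4$, which is the extremal case of Lemma 3.1.

*Proof of Theorem 1.1(ii).* Put $x_j=(-\varphi^2)^j$ for $j\in\mathbb Z$. We construct measures $\sigma_j$ such that $\sigma_j$ is carried by the open interval between $x_{j-1}$ and $x_j$ and has mean $x_{j-2}$.

Let $\sigma_0$ be the bump of mass one on $(0,2x_{-2})$. Let $\sigma_{j+1}$ be the extension of $\sigma_j$ beyond $x_{j-1}$ with
$$d=|x_{j+1}-x_{j-1}|,\qquad\eta=(j+2)^{-2}.$$
Its endpoints are $x_j$ and $x_{j+1}$, and its mean is $x_{j-1}$, as required. At every step,
$$1+\frac ud=1+\frac{|x_{j-1}-x_{j-2}|}{|x_{j+1}-x_{j-1}|}=1+\varphi^{-3}=\frac2\varphi .$$
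Since the parameters $\eta$ are summable, (8) gives $|\sigma_j|\asymp(2/\varphi)^j$.

Let $k$ be the largest integer with $\varphi^{(2\beta+1)k}\le2^n$. Because $\beta\ge1/4$,
$$\varphi^{2\beta+1}\ge\varphi^{3/2}>2,\tag{9}$$
and so $0\le k\le n$. The mean of $\sigma_k$ is at distance $\asymp\varphi^{2k}$ from both endpoints. Build the ladder of height $n-k$ over $\sigma_k$. By Lemma 4.1(a), it is carried by an interval of length $\asymp\varphi^{2k}$ and has mass
$$\asymp2^n\varphi^{-k}\asymp\varphi^{2\beta k}.$$

Normalize the mass to one, rescale that interval to length $1/2$, and move the center of $\sigma_0$ to $1/2$. Call the resulting law $\mu$. It is carried by $(0,1)$.

We made $n$ extensions, so the image of $\sigma_0$ is the content of a cell of depth $n$. Its mass is $p\asymp\varphi^{-2\beta k}\asymp2^{-\kappa n}$. This content is symmetric about $1/2$ and collapses to that point. Every other cell lies on one side of $1/2$. Therefore
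$$F_{\mu^{(n)}}(1/2)-F_\mu(1/2)=p/2.$$

It remains to bound the Hölder constant, which we do by summing (7) over the bumps. The ladder bumps contribute at most $C(\beta)$, by Lemma 4.1(b). After normalization, the $j$th bump of $\sigma_k$, for $0\le j\le k$, has
$$\text{mass}\le C\varphi^{-2\beta k}(2/\varphi)^j,\qquad\text{width}\ge c\,\varphi^{2(j-k)}(j+1)^{-2}.$$
These bumps contribute at most
$$C\sum_{j\ge0}\Big(\frac{2}{\varphi^{2\beta+1}}\Big)^j(j+1)^{2\beta},$$
which is finite by (9) and independent of $n$. $\square$

*Proof of Theorem 1.1(iii).* Take $r=2^{-\beta-3}$. Let $\mu$ be the concatenation of the laws from part (ii) at levels $n_1<n_2<\cdots$. Their Hölder bounds hold on all of $\mathbb R$, and $\sum_iw_i|J_i|^{-\beta}<\infty$. Hence $\mu\in\mathcal H(\beta,L_0)$ after enlarging $L_0(\beta)$, whatever the levels are.

By Lemma 4.2, at depth $n=i+n_i$ the law $\mu$ has a cell of mass at least $cw_i2^{-\kappa n}$. Choose $n_i$ so large that $\epsilon_{i+n_i}\le cw_i/2$, and apply (2). $\square$

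### 4.3 General graphs

We next arrange for about $2^{n/2}$ cells, each of mass about $2^{-n}$, to have width about $2^{-n/2}$. Program (1) will send $Z$ into these cells whenever $Y$ is just below the threshold.

**Lemma 4.3.** *Let $c_0=e^{-8}/8$. There is an absolute constant $C_0\ge1$ such that, for every $n\ge2$, there are laws $\lambda,\lambda'$ on $[0,1]$ with densities at most $C_0$ and the following properties.*

*(a) The measures $\lambda^{(n)}$ and $\lambda'^{(n)}$ have no common atom.*

*(b) Let $0<s\le4c_02^{-n/2}$ and $\nu=s\lambda^{(n)}+\lambda'^{(n)}$. Each atom of $\lambda^{(n)}$ is at distance at least $c_02^{-n/2}$ from the mean of the depth-$n$ cell of $\nu$ that contains it.*

*Proof.* Put $N=\lfloor n/2\rfloor$ and $B=2^{n-N}$. Let $\sigma$ be Lebesgue measure on $(-1,-\frac12)\cup(\frac12,1)$, regarded as carried by $(-1,1)$. Let $\sigma+\rho$ be the ladder of height $N$ over $\sigma$, where $\rho=\sum_j\pi_j$ is carried by $(-5,-1)$.

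For a measure $\omega$ carried by $(-5,1)$, let $\mathcal P\omega$ be the sum of its translates by $0,12,\dots,12(B-1)$. The mean of an even number of consecutive translates is $6$ plus the mean of the left middle translate. It therefore lies in the gap between the two middle translates. It follows that the contents at depth $n-N$ are the individual translates, and that
$$(\mathcal P\omega)^{(n)}=\mathcal P(\omega^{(N)}).$$

Let $\lambda$ and $\lambda'$ be the normalizations of $\mathcal P\sigma$ and $\mathcal P(\rho+\sigma/2)$, after mapping $[-6,12B-6]$ affinely onto $[0,1]$. Their densities are bounded by an absolute constant, by Lemma 4.1(b) with $\beta=1$. We continue to work in the unscaled coordinates.

Since $N\ge1$, the measure $\sigma^{(N)}$ has mean zero and is carried by $\{1/2<|x|<1\}$. By Lemma 4.1(c),
$$(\rho+\sigma/2)^{(N)}=\tfrac12\delta_0+\sum_j\pi_j^{(j-1)}.$$
This proves (a). It also shows that $\nu$ is a multiple of
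$$\mathcal P\Big(\sigma'+\sum_j\pi_j^{(j-1)}\Big),\qquad\text{where }\ \sigma'=\tfrac12\delta_0+s\big(|\rho|+\tfrac12\big)\sigma^{(N)}.$$
The measure $\sigma'$ has mean zero, and Lemma 4.1(a) gives $\frac12\le|\sigma'|\le\frac12+se^82^N\le1$. By Lemma 4.1(c), each translate of $\sigma'$ is the content of a depth-$n$ cell. Every atom of $\lambda^{(n)}$ is thus at distance at least $1/2$ from the mean of its cell. After rescaling, this distance is at least $1/(24B)\ge c_02^{-n/2}$. $\square$

In the next two proofs, $U$ is uniform on $[0,1]$. Then $\hat U=T(U,n)$ is the midpoint of the dyadic interval of length $2^{-n}$ containing $U$, so
$$\mathbb P(\hat U<t)\le\min(2t,\ t+2^{-n})\qquad(t\ge0).\tag{10}$$

*Proof of Theorem 1.3(ii).* Put $p=c_02^{-n/2}$. Take independent inputs $X\sim\lambda$, $X'\sim\lambda'$ and $Y=U-p$. The second tested quantity, $Y+|Z-X|$, equals $Y$ when $Y<0$ and is at least $Y$ otherwise. Both tested quantities therefore have absolute value at least $|Y|$, and Assumption 3 holds with $K=1$, $L=2$. The exact output is $\mathbf 1\{Y<0\}$, which equals one with probability $p$.

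We show that the computed output is zero almost surely. This is clear on $\{\hat Y\ge0\}$. Let $\hat p=\mathbb P(\hat Y<0)$, and suppose that $\hat p>0$. By (10), $\hat p\le2p$. The law of $\tilde Z$ is a multiple of $s\lambda^{(n)}+\lambda'^{(n)}$, where $s=\hat p/(1-\hat p)\le4p$.

By Lemma 4.3(a), this law has more than $2^n$ atoms, so it is compressed. On $\{\hat Y<0\}$ we have $\tilde Z=\hat X$, and Lemma 4.3(b) gives
$$\hat Y+|\hat Z-\hat X|\ge-p+p=0.$$
The computed output is again zero. Hence the $W_1$ error is exactly $p$. $\square$

**Remark 4.1.** This example satisfies Assumption 2 with $K=2$ and $L=C_0$. The only hypothesis of Theorem 1.2 that fails is that the graph be a tree.

*Proof of Theorem 1.3(iii).* Take $r=1/8$ and levels $2\le n_1<n_2<\cdots$. Let $\lambda_i,\lambda_i'$ be the laws of Lemma 4.3 at level $n_i$. Let $X$ and $X'$ have their respective concatenations as laws, with $X,X',U$ independent. Both densities are bounded, because $w_i/|J_i|$ is bounded.

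Put $p_i=c_0|J_i|2^{-n_i/2}$. Define $\psi=p_i$ on $J_i$, interpolate linearly between these intervals, set $\psi(0)=0$, and extend by constants outside $R_1$. Since $|J_i|=2^{-i-5}$, the function $\psi$ is $1$-Lipschitz and $0\le\psi\le1/64$.

Use program (1) with sources $X,X',U$, substituting $U-\psi(X)$ for $Y$ inside both operations. Both tested quantities have absolute value at least $|U-\psi(X)|$, so Assumption 3 holds with $K=L=2$. The exact output equals one with probability $\mathbb E\psi(X)$.

Fix $i$ and take $n=i+n_i$. By Lemma 4.2, quantization keeps $X$ and $X'$ within each of the sets $J_1,\dots,J_i,R_{i+1}$. Their conditional laws on $J_i$ become the images of $\lambda_i^{(n_i)}$ and $\lambda_i'^{(n_i)}$.

Let $\mathcal A=\{\hat U<\psi(\hat X)\}$. By (10), $\mathbb P(\mathcal A\mid X)\le1/32$. By independence, the law of $\tilde Z$ is
$$\mathbb P(\mathcal A,\ \hat X\in\cdot)+\big(1-\mathbb P(\mathcal A)\big)\,\mathbb P(\hat X'\in\cdot).$$
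For $j\le i+1$, it gives $R_j$ a mass between $\frac{31}{32}r^{j-1}$ and $\frac{33}{32}r^{j-1}$. By Lemma 4.2, its restriction to $J_i$ is the content of a cell of depth $i$. That restriction is a multiple of the image of $s\lambda_i^{(n_i)}+\lambda_i'^{(n_i)}$, where
$$s=\frac{\mathbb P(\hat U<p_i)}{1-\mathbb P(\mathcal A)}\le4p_i\le4c_02^{-n_i/2}.$$

If $s=0$, the event $\mathcal A\cap\{X\in J_i\}$ is null. If $s>0$, then $\tilde Z$ takes all $2^n$ values of $\hat X'$ and, by Lemma 4.3(a), some others. It is therefore compressed, and Lemma 4.3(b) gives $|\hat Z-\hat X|\ge p_i$ on that event. In both cases the computed output vanishes on $\{X\in J_i\}$. It also vanishes outside $\mathcal A$. By (10) and (3),
$$\mathbb P(\hat X_\Delta=1)\le\mathbb E\big[\psi(\hat X);\,X\notin J_i\big]+2^{-n}\le\mathbb E\psi(X)-w_ip_i+2^{1-n}.$$
Consequently,
$$2^{n/2}\,W_1\big(\mu_\Delta,\mu_\Delta^{(n),c}\big)\ge c_0w_i|J_i|-2^{1-n/2}.$$
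The first term on the right depends only on $i$. Choose each $n_i$ so large that the right side is at least $\epsilon_{i+n_i}$. $\square$

## 5 Discussion

The rate $2^{-n}$ of [1] does not extend to conditional statements, even if the constant may depend on the program and its inputs. Under bounded densities and a margin condition, the Monte Carlo exponent is the best that can be guaranteed for general graphs.

The loss comes from the compression rule. Suppose that $T$ is replaced by conditional expectation on $2^n$ equal subintervals of $[-1,1]$. In the proof of Theorem 1.3(i) we then have $S\le\#V\,2^{1-n}$ surely, and the same proof gives error $O(2^{-n})$. Mean-splitting controls the rounding error only on average. A graph that reuses variables can make the rare large errors coincide with the rare close tests.

Our examples have densities that vanish on many intervals, and we have not optimized their constants. They limit what a general theorem can assert, and they need not describe typical inputs. For instance, Theorem 1.1(i) gives every exponent below one for a fixed $C^\infty$ density on $[0,1]$.

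### 5.1 Future work

The lower bound for a single test uses $\beta\ge1/4$ only to ensure that $\varphi^{2\beta+1}>2$. We do not know the sharp exponent when $\varphi^{2\beta+1}\le2$. The sharp rate for general graphs with smooth inputs is also open, as is the rate when all densities are bounded away from zero.

## References

[1] K. O. Hallqvist Elias, M. Selby and P. Stanley-Marbell. *Distributional computational graphs: error bounds.* arXiv:2601.16250, 2026.

[2] B. A. Bilgin et al. *Quantization of probability distributions via divide-and-conquer.* arXiv:2505.15283, 2025. Cited here as described in [1].

[3] L. E. Dubins. On a theorem of Skorohod. *Ann. Math. Statist.* 39, 1968.

[4] G. Simons. A martingale decomposition theorem. *Ann. Math. Statist.* 41, 1970.

[5] Z. Zhang, A. Ramdas and R. Wang. On the existence of powerful p-values and e-values for composite hypotheses. *Ann. Statist.* 52, 2024.

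[6] Z. Zhang and H. Luo. *Stabilizing the splits through minimax decision trees.* arXiv:2502.16758, 2025, Appendix A.

[7] G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing* 48, 1992.

[8] C. Daskalakis, I. Diakonikolas and M. Yannakakis. *How good is the Chord algorithm?* arXiv:1309.7084, 2013.

[9] T. Radzik. Newton's method for fractional combinatorial optimization. *Proc. 33rd IEEE FOCS*, 1992.

[10] R. Avikainen. On irregular functionals of SDEs and the Euler scheme. *Finance Stoch.* 13, 2009.

[11] M. B. Giles, D. J. Higham and X. Mao. Analysing multi-level Monte Carlo for options with non-globally Lipschitz payoff. *Finance Stoch.* 13, 2009.
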